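# Data-driven balancing on convex contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based balanced truncation builds a reduced model from weighted transfer function samples on the imaginary axis or the unit circle. We ask which other contours, with which weights, keep the two guarantees of balanced truncation: reduced poles that stay inside the contour, and a uniform error bounded by a multiple of the sum of the discarded singular values. On a Jordan curve, weights that do this for all rational MIMO systems with poles inside exist if and only if the curve is convex. They are an explicit small correction of the equilibrium measure, whereas arc length can fail. These results concern exact integration. They persist for sufficiently fine quadrature rules, without any singular value gap. If the curvature is bounded below, a derivative-free variant has both guarantees for any number of nodes and arbitrary data, with the error measured at the nodes. A change of variable extends the results to sectors and hyperbolas.

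**Keywords:** balanced truncation, numerical quadrature, Loewner matrices, equilibrium measure, pole location, error bounds.

## 1 Introduction

Model reduction replaces a large dynamical system by a small one with nearly the same response. Balanced truncation (BT) [14] owes its standing among such methods to two guarantees. It preserves stability [15], and its $\mathcal H_\infty$ error is at most twice the sum of the discarded Hankel singular values [8, 9].

Gosea, Gugercin and Beattie [10] showed how to carry out BT without a realization. Their method, QuadBT, replaces the frequency integrals defining the Gramians by quadrature rules, so that only weighted Loewner matrices are needed. They remark that the nodes could also be placed on other contours, such as those of [21].

Their formulas do make sense on any contour. But the quadrature sums then no longer approximate the classical Gramians, and the Lyapunov equations behind both guarantees are lost. This raises a question: *on which contours, and with which weights, do the guarantees survive?* A contour can encode a decay rate, a damping ratio or a bandwidth, so a positive answer gives a nonintrusive method that preserves these properties.

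We prove the following for rational systems with poles inside the contour.

- With exact integration over a Jordan curve, weights giving both guarantees for all MIMO systems exist exactly when the curve is convex (Theorem 3.5). They depend only on the curve, and polygons are included.
- If the curvature is at least $1/R$, the equilibrium measure works, and the error is at most $2R$ times the sum of the discarded singular values.
- Arc length, the weight used in the closest earlier work [3], can put a reduced pole outside a convex contour.
- Sufficiently fine finite rules inherit the guarantees with the same constants.
- Under the curvature condition, changing the diagonal of the Loewner matrix gives pole confinement and an error bound at the nodes for *every* positive rule and *all* data.

Section 2 states the method on a general contour, and §3 answers the question. Section 4 treats finite rules, arbitrary data and unbounded contours, and §5 concludes. Two appendices, placed after the references, contain facts from potential theory and the proof of Proposition 3.3.

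## 2 Balanced Truncation on a Contour

Let $H(s)=C(sI-A)^{-1}B$ be a minimal realization of order $n$, with any number of inputs and outputs and possibly complex entries. Let $\Gamma$ be a Jordan curve whose interior $\Omega$ contains the eigenvalues of $A$. A *weight* is a nonzero finite positive measure on $\Gamma$. Two weights define the Gramians

$$
P=\int_\Gamma (sI-A)^{-1}BB^*(sI-A)^{-*}\,d\mu_P,\qquad
Q=\int_\Gamma (sI-A)^{-*}C^*C(sI-A)^{-1}\,d\mu_Q .
$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the square roots of the eigenvalues of $PQ$. If $P$ and $Q$ are positive definite, there are coordinates in which $P=Q=\Sigma=\operatorname{diag}(\sigma_k)$. The reduced model $H_r(s)=C_r(sI-A_r)^{-1}B_r$ retains the first $r$ of these coordinates. Ties may be broken in any way, and $H_0=0$.

For quadrature rules $\mu_P=\sum_j\rho_j^2\delta_{s_j}$ and $\mu_Q=\sum_k\phi_k^2\delta_{t_k}$, the same model is computed from samples as follows. We write $H[t,s]=(H(t)-H(s))/(t-s)$ and $H[s,s]=H'(s)$.

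> **Algorithm 1** (QuadBT [10], with nodes on $\Gamma$).
> 1. Form the block matrices
> $$\mathbb L_{kj}=-\phi_k\rho_jH[t_k,s_j],\quad \mathbb M_{kj}=-\phi_k\rho_j\,(sH)[t_k,s_j],\quad \mathbb H_k=\phi_kH(t_k),\quad \mathbb G_j=\rho_jH(s_j).$$
> 2. Compute the rank-$r$ truncated SVD $Z_1S_1Y_1^*$ of $\mathbb L$.
> 3. Set $A_r=S_1^{-1/2}Z_1^*\mathbb MY_1S_1^{-1/2}$, $B_r=S_1^{-1/2}Z_1^*\mathbb H$ and $C_r=\mathbb GY_1S_1^{-1/2}$.

The nonzero singular values of $\mathbb L$ are the nonzero $\sigma_k$, and this square-root form defines $H_r$ whenever $\sigma_r>0$. If $\sigma_1>\sigma_2$, then $A_1=\operatorname{trace}(A\Pi)$, where $\Pi$ is the spectral projector of $PQ$ for $\sigma_1^2$.

We want the following guarantees for every $r\le n$, with $\kappa$ independent of $H$.

**(G1)** The eigenvalues of $A_r$, which we call the reduced poles, lie in $\Omega$.

**(G2)** $\displaystyle\sup_{s\notin\Omega}\|H(s)-H_r(s)\|_2\le 2\kappa\sum_{k>r}\sigma_k$.

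## 3 A Framework for Convex Contours

The idea is to find one pair of Gramians that satisfies the Lyapunov *inequalities* of all supporting half-planes at once. This turns out to be a scalar condition on the weights.

### 3.1 A scalar condition for both guarantees

Let $\Omega$ be bounded and convex. For $|\xi|=1$, put

$$d_\xi(s)=\max_{z\in\Gamma}\operatorname{Re}\big(\bar\xi(z-s)\big).$$

This is the signed distance from $s$ to the supporting line with outward normal $\xi$. A point $s$ lies in $\Omega$ exactly when $d_\xi(s)>0$ for all $\xi$.

For a monic polynomial $\chi$ with all zeros in $\Omega$, let $\mathcal R_\chi=\{q/\chi:\deg q<\deg\chi\}$. For $f\in\mathcal R_\chi$, set $f_\infty=\lim_{s\to\infty}sf(s)$ and

$$
\mathcal E_{\mu,\xi}(f)=2\int d_\xi|f|^2\,d\mu+2\operatorname{Re}\Big(\bar\xi f_\infty\overline{\int f\,d\mu}\Big).
$$

Given $\kappa\in(0,\infty]$, we call $\mu$ *$\kappa$-admissible for $\chi$* if

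$$
\mathcal E_{\mu,\xi}(f)>|f_\infty|^2/\kappa\qquad\text{for all }|\xi|=1\text{ and all nonzero }f\in\mathcal R_\chi. \tag{1}
$$

We call $\mu$ *$\kappa$-admissible* if this holds for every such $\chi$.

**Proposition 3.1.** *Suppose that the entries of $H$ lie in $\mathcal R_\chi$, and that $\mu_P$ and $\mu_Q$ are $\kappa$-admissible for $\chi$. Then $P$ and $Q$ are positive definite and (G1) holds. If $\kappa<\infty$, then (G2) holds as well.*

*Proof.* By minimality, the minimal polynomial of $A$ divides $\chi$. So the entries of $(sI-A)^{-1}$ lie in $\mathcal R_\chi$.

Take $z\in\Gamma$ and $\xi$ with $d_\xi(z)=0$, and put $M=\bar\xi(zI-A)$. For $x\ne0$, the row vector $f(s)=x^*(sI-A)^{-1}B$ is not identically zero, by controllability. It satisfies

$$x^*(zI-A)(sI-A)^{-1}B=(z-s)f(s)+x^*B,\qquad f_\infty=x^*B .$$

Multiplying by $\bar\xi f(s)^*$, integrating and taking real parts gives

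$$x^*(MP+PM^*)x=\sum_i\mathcal E_{\mu_P,\xi}(f_i).$$

The same calculation applies to $Q$, with $f(s)=C(sI-A)^{-1}x$. Hence (1) yields

$$
MP+PM^*\succ BB^*/\kappa,\qquad M^*Q+QM\succ C^*C/\kappa. \tag{2}
$$

In particular, neither $P$ nor $Q$ has a kernel.

Pass to balanced coordinates. Since $\Sigma$ is diagonal, the leading blocks $M_k,\Sigma_k,B_k,C_k$ also satisfy (2). If $x^*A_k=\lambda x^*$ with $x\neq0$, the first inequality gives $2d_\xi(\lambda)\,x^*\Sigma_kx>0$. As $\xi$ was arbitrary, (G1) follows. In particular, every $M_k$ is invertible.

Now remove one state at a time, as in [8]. Let $\delta\neq0$ be the Schur complement of $M_{k-1}$ in $M_k$. There are $x,y\in\mathbb C^k$ with last entry $1$ such that

$$x^*M_k=\delta e_k^T,\qquad M_ky=\delta e_k,\qquad M_k^{-1}-(M_{k-1}^{-1}\oplus0)=yx^*/\delta .$$

Testing (2) on $x$ and $y$ bounds both $\|x^*B_k\|_2^2$ and $\|C_ky\|_2^2$ by $2\kappa\sigma_k\operatorname{Re}\delta$. Therefore

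$$\|H_k(z)-H_{k-1}(z)\|_2=\|C_ky\|_2\,\|x^*B_k\|_2/|\delta|\le2\kappa\sigma_k .$$

Summing over $k>r$ proves the bound on $\Gamma$. The maximum principle extends it to the exterior. ∎

### 3.2 Choosing the weights

Let $\Phi$ map the exterior of $\Gamma$ conformally onto the exterior of the unit circle, with $\Phi(s)=s/c+O(1)$ at infinity. The number $c>0$ is the capacity of $\Gamma$. The map extends to a homeomorphism of the boundaries.

The *equilibrium measure* $\mu_e$ is the image under $\Phi^{-1}$ of normalized arc length on the circle. Its trapezoid rule gives equal weights to the points $\Phi^{-1}(e^{2\pi ij/N})$. By the mean value property,

$$\int f\,d\mu_e=f(\infty)=0\qquad(f\in\mathcal R_\chi). \tag{3}$$

Thus $\mathcal E_{\mu_e,\xi}(f)=2\int d_\xi|f|^2d\mu_e>0$ for $f\neq0$. So $\mu_e$ is $\infty$-admissible, and it gives (G1) on every convex contour.

Curvature supplies a finite $\kappa$. Call a convex curve $\Gamma$ *$R$-convex* if

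$$|s-z|^2\le2R\,d_\xi(s)\qquad\text{whenever } s,z\in\Gamma\text{ and }d_\xi(z)=0. \tag{4}$$

This says that $\Omega$ lies in the disc with center $z-R\xi$ and radius $R$. Examples are $C^2$ curves with curvature at least $1/R$ (Blaschke's rolling theorem) and boundaries of finite intersections of discs of radius at most $R$.

It suffices to check (4) at a dense set of points $z$ with a unique normal. It then passes to one-sided normals by continuity. Every other unit normal has the form $a_1\xi_1+a_2\xi_2$, with one-sided normals $\xi_i$, $a_i\ge0$ and $a_1+a_2\ge1$.

**Proposition 3.2.** *Let $\Gamma$ be $R$-convex. Let $\mu$ be a probability measure on $\Gamma$ with at least $\deg\chi$ points in its support, and suppose that $\int f\,d\mu=0$ for all $f\in\mathcal R_\chi$. Then $\mu$ is $R$-admissible for $\chi$. In particular, $\mu_e$ is $R$-admissible.*

*Proof.* Let $f\in\mathcal R_\chi$ be nonzero, and let $z\in\Gamma$ satisfy $d_\xi(z)=0$. The function $g(s)=(s-z)f(s)-f_\infty$ belongs to $\mathcal R_\chi$. If it vanished identically, setting $s=z$ would give $f_\infty=0$ and then $f=0$. So $g$ has fewer than $\deg\chi$ zeros, and $\int|g|^2d\mu>0$. Since $f$ and $g$ have mean zero, (4) gives

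$$R\,\mathcal E_{\mu,\xi}(f)\ge\int|(s-z)f|^2d\mu=|f_\infty|^2+\int|g|^2d\mu>|f_\infty|^2 .\qquad∎$$

On a straight side $d_\xi$ vanishes, and $\mu_e$ is then not admissible for any finite $\kappa$ (Remark 3.1). We therefore perturb $\mu_e$ so that the second term of $\mathcal E$ makes a positive contribution.

Let $\ell$ be the length of $\Gamma$. Let $\beta$ be its width, the least distance between two parallel supporting lines. Let $\nu(s)$ be the outward unit normal, which is defined except at countably many corners. Fix $s_*\in\Gamma$ and, integrating counterclockwise, define

$$
T(s)=\int_{s_*}^{s}\Big(\operatorname{Im}(\nu\bar\Phi)\,d\mu_e-\frac a\ell\,|ds|\Big),\qquad a=\int_\Gamma\operatorname{Im}(\nu\bar\Phi)\,d\mu_e. \tag{5}
$$

The choice of $a$ makes $T$ continuous on the closed curve. Since $|a|\le1$, the total variation of $T$ is at most $2$, and so $|T|\le1$.

**Proposition 3.3.** *For every bounded convex domain, the weight*

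$$d\mu_\star=(1+\varepsilon T)\,d\mu_e,\qquad \varepsilon=\frac{\beta}{324\pi c}<\frac1{250},$$

*is $\kappa$-admissible with $\kappa=(36\pi c)^2/\beta$.*

The proof is in Appendix B.

As an illustration, take a regular $m$-gon centered at the origin, with $s_*>0$ the midpoint of a side. Writing $\Phi=e^{it}$, we get $T=(\cos t-1)/2\pi$ for $|t|\le\pi/m$, repeated periodically. The correction takes a little weight away from the corners.

**Remark 3.1.** By Walsh's approximation theorem, the non-strict form of (1) extends to every $f$ that is analytic outside $\Gamma$, continuous up to $\Gamma$ and zero at infinity. This has two consequences.

First, the order of $\kappa$ in Proposition 3.3 is optimal among admissible weights of comparable mass. Let $\xi$ be a direction of least width and take $f=1/\Phi$. Adding the inequalities for $\xi$ and $-\xi$ gives $\kappa\,\mu(\Gamma)\ge c^2/\beta$.

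Second, the correction cannot be omitted from that proposition if $\Gamma$ contains a segment $J$. Let $\xi$ be the normal of $J$. Choose a polynomial $g$ in $1/\Phi$ with $g(\infty)=1$ and $\operatorname{Re}g\le0$ on $\Gamma\setminus J$. For $f=e^{tg}/\Phi$, the value $\mathcal E_{\mu_e,\xi}(f)$ stays bounded as $t\to\infty$, while $f_\infty=ce^t$.

#### 3.2.1 Example: arc length fails

Let $\Omega$ be the rectangle $|\operatorname{Re}s|<1$, $|\operatorname{Im}s|<h$, and let both weights be arc length. Take

$$A=\operatorname{diag}(\lambda,-\lambda),\qquad \lambda=0.99,\qquad B=C^T=(e^{i\pi/8},e^{-i\pi/8})^T .$$

Define $u=\int|s-\lambda|^{-2}|ds|$ and $u\gamma=\int(s-\lambda)^{-1}(\bar s+\lambda)^{-1}|ds|$. By symmetry $\gamma$ is real, and

$$
P=\bar Q=u\begin{bmatrix}1&\gamma e^{i\pi/4}\\ \gamma e^{-i\pi/4}&1\end{bmatrix},\qquad
PQ=u^2(I+X),\qquad X=\begin{bmatrix}i\gamma^2&\sqrt2\gamma\\ \sqrt2\gamma&-i\gamma^2\end{bmatrix}.
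$$

As $h\to0$, we have $hu\to2\pi$ and

$$u\gamma=2\operatorname{Re}\int_{-1}^1\frac{dx}{x^2-(\lambda-ih)^2}+O(h)\longrightarrow-\frac2\lambda\log\frac{1+\lambda}{1-\lambda}.$$

Since $X^2=(2\gamma^2-\gamma^4)I$, the dominant projector is $\Pi=\frac12\big(I+X/\sqrt{2\gamma^2-\gamma^4}\big)$. It follows that

$$A_1=\frac{i\lambda|\gamma|}{\sqrt{2-\gamma^2}},\qquad \frac{\operatorname{Im}A_1}{h}\longrightarrow\frac{\log199}{\pi\sqrt2}=1.19\ldots$$

So (G1) fails for small $h$. After the map $s\mapsto-is-1.1h$, this gives a real stable system of order two, and a convex contour in the open left half-plane, for which the reduced pole is unstable.

### 3.3 Convexity is necessary

**Proposition 3.4.** *Let $\Gamma$ be a Jordan curve whose interior $\Omega$ is not convex, and let $\mu_P,\mu_Q$ be any weights. There is a system of order two, with one input, two outputs and poles in $\Omega$, for which $\sigma_1>\sigma_2$ and $A_1\notin\overline\Omega$.*

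*Proof.* The set $\Omega$ is the interior of $\overline\Omega$, so $\overline\Omega$ is not convex either. Hence there are $t\in(0,1)$ and a nonempty open set of pairs $(\lambda_1,\lambda_2)\in\Omega^2$ with $t\lambda_1+(1-t)\lambda_2\notin\overline\Omega$.

The function

$$g(\lambda_1,\lambda_2)=\int(s-\lambda_1)^{-1}\,\overline{(s-\lambda_2)^{-1}}\,d\mu_P$$

is real analytic on the connected set $\Omega^2$ and positive on the diagonal. We may therefore choose such a pair with $g(\lambda_1,\lambda_2)\ne0$.

Set $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and $B=(1,b)^T$ with $b>0$. Choose a diagonal $C$ for which $Q=I$. The off-diagonal entry $b\,g(\lambda_1,\lambda_2)$ of $P$ is nonzero, so the largest eigenvalue of $P$ is simple. If $v$ is its unit eigenvector, then

$$A_1=v^*Av=|v_1|^2\lambda_1+|v_2|^2\lambda_2 .$$

The number $|v_1|^2$ is continuous in $b$. It tends to $1$ as $b\to0$ and to $0$ as $b\to\infty$, so it equals $t$ for some $b$. ∎

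Propositions 3.1–3.4 together answer the question.

**Theorem 3.5.** *Let $\Gamma$ be a Jordan curve with interior $\Omega$. Consider all strictly proper rational MIMO systems with poles in $\Omega$. The following are equivalent.*

1. *$\Omega$ is convex.*
2. *Some pair of weights gives (G1) for all these systems.*
3. *Some pair of weights gives (G1) and (G2) for all these systems, with one finite $\kappa$.*

*In that case one may take $\mu_P=\mu_Q=\mu_\star$ and $\kappa=(36\pi c)^2/\beta$. If $\Gamma$ is $R$-convex, one may also take $\mu_P=\mu_Q=\mu_e$ and $\kappa=R$.*

On the unit circle, the last statement is the classical discrete-time bound, with its sharp factor $2$. On an ellipse with semiaxes $a_1\ge a_2$, it gives the factor $2a_1^2/a_2$.

### 3.4 Connections to other balancing methods

The closest work is that of Borghi, Breiten and Gugercin [3]. They define Gramians for general pole domains through conformal maps, in a way that amounts to integrating against arc length. They obtain an $\mathcal H_2$-type error bound, and stability for particular maps. Theorem 3.5 gives pole confinement and a uniform bound on every bounded convex domain, and §3.2.1 shows that this requires a different weight.

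Truncation based on Lyapunov inequalities is standard [2], as is the description of pole regions by matrix inequalities [6]. The step from (2) to (G1) and (G2) is an argument of that known kind. Given a realization, one could search for solutions of (2) by convex optimization. What is new here is that a single measure, fixed in advance, produces such solutions for all systems. This is why samples of $H$ suffice.

The use of (3) for (G1) is related to the classical fact that the numerical range of a Toeplitz operator lies in the closed convex hull of the range of its symbol [5].

For QuadBT on the imaginary axis, Reiter and Werner [19] prove stability for symmetric rules when the system is state-space Hermitian and dissipative. Perturbation bounds for BT with approximate Gramians are given in [22]. The finite-rule results below need neither symmetry of the system nor a singular value gap.

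## 4 Refinements and Extensions

### 4.1 Finite quadrature rules

The classical Lyapunov equations leave no room for quadrature error. The strict inequality (1) does.

**Proposition 4.1.** *Let $\Omega$ be bounded and convex, and let $\mu$ be $\kappa$-admissible with $\kappa<\infty$. Let $\mu_P^N$ and $\mu_Q^N$ be positive quadrature rules on $\Gamma$ that converge weakly to $\mu$. For each compact $K\subset\Omega$ and each $n$, there is an $N_0$ with the following property. If $N\ge N_0$, Algorithm 1 satisfies (G1) and (G2) for every system of order at most $n$ with poles in $K$. The constant $\kappa$ is unchanged, and the $\sigma_k$ are the singular values of $\mathbb L$.*

*Proof.* Let $|\xi|=1$, let $\chi$ have degree $n$ and zeros in $K$, and let $q$ have degree below $n$ and a coefficient vector of norm one. These triples form a compact set. With $f=q/\chi$, the function $\mathcal E_{\mu,\xi}(f)-|f_\infty|^2/\kappa$ is continuous and positive on it, and so has a positive minimum.

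The integrands $f$ and $d_\xi|f|^2$ range over compact subsets of $C(\Gamma)$, on which weak convergence is uniform. For large $N$, both rules are therefore $\kappa$-admissible for all these $\chi$. Proposition 3.1 applies. ∎

The threshold $N_0$ does not depend on the residues of $H$, on $r$, or on how small or how close together the singular values are.

### 4.2 Arbitrary rules and arbitrary data

On an $R$-convex contour the threshold can be removed. Take distinct nodes $s_1,\dots,s_N\in\Gamma$ with $N\ge2$, weights $\rho_j^2>0$ with sum one, and arbitrary matrices $H^{(1)},\dots,H^{(N)}$ of equal size as data. With the same rule on both sides, Algorithm 1 needs derivative samples. We replace them by the values that make the $\rho$-weighted row sums of $\mathbb L$ vanish.

> **Algorithm 2** (derivative-free QuadBT).
> 1. Set
> $$D=\sum_j\rho_j^2H^{(j)},\qquad \dot H^{(k)}=-\frac1{\rho_k^{2}}\sum_{j\ne k}\rho_j^2\,\frac{H^{(k)}-H^{(j)}}{s_k-s_j}.$$
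> 2. Run Algorithm 1 with the rule $(s_j,\rho_j)$ on both sides, using $H^{(j)}-D$ as values and $\dot H^{(j)}$ as derivatives.
> 3. Return $H_r(s)=D+C_r(sI-A_r)^{-1}B_r$.

**Proposition 4.2.** *Let $\Gamma$ be $R$-convex. For all such nodes, weights and data, and every $r\le\operatorname{rank}\mathbb L$, the reduced poles from Algorithm 2 lie in $\Omega$, and*

$$\max_j\|H^{(j)}-H_r(s_j)\|_2\le2R\sum_{k>r}\sigma_k(\mathbb L). \tag{6}$$

*If $H^{(j)}=H(s_j)$ for a function $H$ on $\Gamma$, then at every other point $z\in\Gamma$,*

$$\|H(z)-H_r(z)\|_2\le2R\Big(\sum_{k>r}\sigma_k(\mathbb L)+\Big\|\sum_j\rho_j^2H[z,s_j]\Big\|_2\Big). \tag{7}$$

*Proof.* Put $\omega(s)=\prod_j(s-s_j)$, and define a monic polynomial $\chi$ of degree $N-1$ by

$$\frac{\chi(s)}{\omega(s)}=\sum_j\frac{\rho_j^2}{s-s_j}.$$

Then $\chi(s_j)=\rho_j^2\omega'(s_j)\neq0$. As in the Gauss–Lucas theorem, a zero $\lambda$ of $\chi$ satisfies $\sum_j\rho_j^2(\lambda-s_j)/|\lambda-s_j|^2=0$. So $\lambda$ is a convex combination of all the nodes with positive coefficients. By (4), each $d_\xi$ vanishes at no more than one node, and hence $\lambda\in\Omega$.

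For $f=q/\chi\in\mathcal R_\chi$ we have

$$\sum_j\rho_j^2f(s_j)=\sum_j\frac{q(s_j)}{\omega'(s_j)}=0, \tag{8}$$

because the middle expression is a divided difference of order $N-1$ and $\deg q\le N-2$. By Proposition 3.2, the rule is $R$-admissible for $\chi$.

Consider the barycentric interpolant

$$G(s)=\sum_j\frac{\rho_j^2H^{(j)}}{s-s_j}\Big/\sum_j\frac{\rho_j^2}{s-s_j}.$$

It satisfies $G(s_j)=H^{(j)}$, and the entries of $G-D$ lie in $\mathcal R_\chi$. So do those of $s\mapsto G[s_k,s]$, and applying (8) to them gives $G'(s_k)=\dot H^{(k)}$. Step 2 is therefore Algorithm 1 applied to exact samples of $G-D$. Proposition 3.1 now locates the reduced poles and bounds $\|G-H_r\|_2$ on $\Gamma$ by the right side of (6). This proves (6).

For (7), write

$$H(z)-G(z)=\sum_j\rho_j^2H[z,s_j]\Big/\sum_j\frac{\rho_j^2}{z-s_j}.$$

If $d_\xi(z)=0$, then (4) gives

$$\operatorname{Re}\frac{\xi}{z-s_j}=\frac{d_\xi(s_j)}{|z-s_j|^2}\ge\frac1{2R}.$$

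The denominator thus has modulus at least $1/(2R)$. ∎

The function $H$ in (7) need not be rational. If it is analytic on and outside $\Gamma$, including at infinity, then $\int H[z,s]\,d\mu_e(s)=0$. The last term of (7) is then a pure quadrature error. On an analytic contour it decays geometrically for the trapezoid rule of §3.2.

**Remark 4.1.** The expression for $\dot H^{(k)}$ is the barycentric differentiation formula of [20]. For equal weights at the roots of unity, $G$ is a finite impulse response model. Algorithm 2 is then the known combination of an inverse DFT with BT [11]. For general nodes, the Loewner framework [13] does not control pole locations, and this has been addressed by pole placement [1] or constrained optimization [4]. Here one SVD both confines the poles and certifies the fit.

### 4.3 Sectors, hyperbolas and the imaginary axis

**Proposition 4.3.** *Let $\Omega\neq\mathbb C$ be an unbounded convex domain. Suppose that a point $z_0$ has distance at least $\delta>0$ from every supporting half-plane of $\Omega$. Then $t=1/(z_0-s)$ maps $\Omega$ onto a bounded domain whose boundary is $R$-convex, with $R=1/(2\delta)$.*

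*Let $H$ be proper and rational with poles in $\Omega$. Reduce $G(t)=H(z_0-1/t)-H(z_0)$ using the equilibrium weight of the image, and let $\sigma_k$ be the resulting singular values. Then $H_r(s)=H(z_0)+G_r(1/(z_0-s))$ is proper, has degree at most $r$ and poles in $\Omega$, and*

$$\sup_{s\notin\Omega}\|H(s)-H_r(s)\|_2\le\frac1\delta\sum_{k>r}\sigma_k .$$

*Proof.* A half-plane at distance $\delta'\ge\delta$ from $z_0$ is mapped onto a disc of radius $1/(2\delta')\le R$. The image of $\Omega$ is the intersection of these discs, and each of its boundary points other than $0$ lies on one of their circles. This gives (4).

The function $G$ is strictly proper with poles in the image, so Theorem 3.5 applies. The change of variable preserves degree. Finally, $H_r$ is proper because $t=0$ is not in the image. ∎

For the sector $|\arg(-s)|<\theta\le\pi/2$, take $z_0=1$ and $\delta=\sin\theta$. Every reduced model then retains the lower bound $\cos\theta$ on the damping ratio.

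At $\theta=\pi/2$ the $\sigma_k$ are twice the Hankel singular values, and we recover the classical bound for generalized singular perturbation approximation; cf. [12]. The region enclosed by the left branch of a hyperbola is covered by a point $z_0$ on its axis, to the right of its center.

Proposition 4.2 transfers in the same way. In particular, arbitrary data at arbitrary nodes on the imaginary axis yield stable models that satisfy (6).

### 4.4 The size of the singular values

The bound (G2) is useful only if the $\sigma_k$ are small whenever good approximations exist. Let $e_r$ be the infimum of $\sup_\Gamma\|H-G\|_2$ over proper rational $G$ of McMillan degree at most $r$ with no poles on $\Gamma$.

**Proposition 4.4.** *Let $\Gamma$ be a closed convex $C^2$ curve, and let $\mu_P=\mu_Q$ be $\mu_e$ or $\mu_\star$. Then $\sigma_{r+1}\le C_\Gamma e_r$, where $C_\Gamma$ depends only on $\Gamma$.*

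*Proof.* The nonzero $\sigma_k$ are the nonzero singular values of the integral operator on $L^2(\mu_P)$ with kernel

$$-H[t,s]=C(tI-A)^{-1}(sI-A)^{-1}B .$$

The corresponding operator for $G$ has rank at most $r$. So $\sigma_{r+1}$ is at most the norm of the operator with kernel $(H-G)[t,s]$.

On a $C^2$ curve $\Phi'$ is bounded [17, Ch. 3], so $d\mu_P\le m\,|ds|$ for some $m$. That norm is thus at most $m$ times the norm of the operator with the same kernel on $L^2(|ds|)$. The latter is the commutator of multiplication by $H-G$ with

$$\mathcal Cu(t)=\text{p.v.}\int\frac{u(s)}{t-s}\,|ds| ,$$

and $\mathcal C$ is bounded on $L^2$ of a Lipschitz curve [7]. Take $C_\Gamma=2m\|\mathcal C\|$. ∎

On such curves, (G2) therefore implies $\sup_\Gamma\|H-H_r\|_2\le2\kappa C_\Gamma\sum_{k\ge r}e_k$. Classical BT has the same relation to best approximation.

## 5 Conclusion

With exact integration over a Jordan curve, data-driven balancing can keep both guarantees of BT precisely when the curve is convex. Suitable weights come from the equilibrium measure. Fine rules inherit the guarantees, and on $R$-convex contours a change to the Loewner diagonal gives them at the nodes for all rules and all data.

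Several limitations remain. The numerical constant in Proposition 3.3 is large and has not been optimized, and the threshold in Proposition 4.1 is not explicit. We do not know whether the uncorrected equilibrium measure satisfies (G2) on polygons, since Remark 3.1 excludes only a proof through (1). Parabolas do not meet the hypothesis of Proposition 4.3. We have not tested the algorithms numerically.

## Appendix A: Two facts about the equilibrium measure

**Moments.** If $g$ is analytic outside $\Gamma$, including at infinity, and continuous up to $\Gamma$, then $\int g\,d\mu_e=g(\infty)$. Since $\bar\Phi=1/\Phi$ on $\Gamma$, every $f\in\mathcal R_\chi$ satisfies

$$
\int f\,d\mu_e=\int f\bar\Phi\,d\mu_e=0,\qquad\int sf\,d\mu_e=f_\infty,\qquad\int f\Phi\,d\mu_e=f_\infty/c. \tag{A.1}
$$

**Mass of an arc.** Let $J$ be a closed arc of the convex curve $\Gamma$, with length $|J|$. Pommerenke's inequality [16] (see also [17, Ch. 9]) states that

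$$\operatorname{cap}J\ge c\,(\operatorname{cap}\Phi(J))^2 .$$

We also use three standard facts [18, Ch. 5]:

- An arc of the unit circle of angle $\alpha$ has capacity $\sin(\alpha/4)$.
- A rectifiable arc has capacity at most a quarter of its length.
- A continuum has capacity at least a quarter of its diameter.

The first gives $\operatorname{cap}\Phi(J)=\sin(\pi\mu_e(J)/2)\ge\mu_e(J)$. With the second, we get $\mu_e(J)^2\le|J|/(4c)$. Convexity and the third give $\ell\le\pi\operatorname{diam}\Gamma\le4\pi c$. Hence $\mu_e(J)^2\le\pi|J|/\ell$. Since $\sqrt\pi+1<3$, the measure $d\eta=d\mu_e+|ds|/\ell$ satisfies

$$\eta(J)\le3\sqrt{|J|/\ell}. \tag{A.2}$$

## Appendix B: Proof of Proposition 3.3

The bound on $\varepsilon$ follows from $\beta\le\operatorname{diam}\Gamma\le4c$. Fix $\xi$ and a point $z\in\Gamma$ with $d_\xi(z)=0$.

**Step 1: a comparison function.** Define on $\Gamma$

$$T_\xi(s)=T(z)+\frac1{2\pi}\operatorname{Re}\big(\bar\xi(\Phi(s)-\Phi(z))\big)+\frac{ia}{\ell}\,\bar\xi\,(s-z).$$

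By (A.1),

$$\int fT_\xi\,d\mu_e=\bar\xi f_\infty\Big(\frac1{4\pi c}+\frac{ia}\ell\Big). \tag{B.1}$$

Along $\Gamma$ we have $d\Phi=2\pi i\Phi\,d\mu_e$ and $ds=i\nu\,|ds|$. Comparing with (5) gives

$$d(T-T_\xi)=\operatorname{Im}\big((\nu-\xi)\bar\Phi\big)\,d\mu_e+\frac a\ell\,\bar\xi(\nu-\xi)\,|ds| .$$

Both functions are continuous on the closed curve, and they agree at $z$. Therefore, for either arc $J$ joining $z$ to $s$,

$$|T(s)-T_\xi(s)|\le\int_J|\nu-\xi|\,d\eta. \tag{B.2}$$

**Step 2: the size of the difference.** We claim that

$$|T(s)-T_\xi(s)|\le9\sqrt{d_\xi(s)/\beta}\qquad(s\in\Gamma). \tag{B.3}$$

Let $z'\in\Gamma$ maximize $d_\xi$, so that $d_\xi(z')\ge\beta$. Of the two arcs from $z$ to $z'$, take one that contains $s$, and parametrize it by arc length $x\in[0,x_2]$. By convexity, the angle $\vartheta(x)\in[0,\pi]$ between $\nu$ and $\xi$ is nondecreasing. Also

$$d_\xi(x)=\int_0^x\sin\vartheta(y)\,dy ,$$

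so $d_\xi$ is nondecreasing on this arc. Choose $x_1\in[0,x_2]$ with $\vartheta\le\pi/2$ before $x_1$ and $\vartheta\ge\pi/2$ after it.

First let $x\le x_1$. On $(0,x)$ we have $|\nu-\xi|=2\sin(\vartheta/2)\le\sqrt2\sin\vartheta$. Each set $J_u=\{y\in(0,x):\sin\vartheta(y)>u\}$ is an interval. By (A.2) and the Cauchy–Schwarz inequality,

$$\int_0^x\sin\vartheta\,d\eta=\int_0^1\eta(J_u)\,du\le3\Big(\frac1\ell\int_0^1|J_u|\,du\Big)^{1/2}=3\sqrt{d_\xi(x)/\ell}.$$

Since $\ell\ge2\beta$, this gives $\int_0^x|\nu-\xi|\,d\eta\le3\sqrt{d_\xi(x)/\beta}$.

Now let $x>x_1$. The function $d_\xi$ is concave and nonnegative on $[x_1,x_2]$, so

$$d_\xi(x)\ge\frac{x-x_1}{x_2-x_1}\,d_\xi(x_2)\ge\frac{x-x_1}{\ell}\,\beta .$$

By (A.2),

$$\int_{x_1}^x|\nu-\xi|\,d\eta\le6\sqrt{(x-x_1)/\ell}\le6\sqrt{d_\xi(x)/\beta}.$$

Adding the bound for $[0,x_1]$ and using (B.2) proves (B.3).

**Step 3: admissibility.** Let $f\in\mathcal R_\chi$ be nonzero, and put $W=\int d_\xi|f|^2d\mu_e$. Then $W>0$, because $\mu_e$ has full support. By (3),

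$$\int f\,d\mu_\star=\varepsilon\int fT_\xi\,d\mu_e+\varepsilon\int f\,(T-T_\xi)\,d\mu_e .$$

The first integral on the right is given by (B.1). Its term $ia/\ell$ disappears when we take the real part in $\mathcal E$. By (B.3) and Cauchy–Schwarz, the second integral has modulus at most $9\sqrt{W/\beta}$. Since $|T|\le1$,

$$
\begin{aligned}
\mathcal E_{\mu_\star,\xi}(f)&\ge2(1-\varepsilon)W+\frac{\varepsilon}{2\pi c}|f_\infty|^2-18\,\varepsilon|f_\infty|\sqrt{W/\beta}\\
&\ge(1-2\varepsilon)W+\varepsilon\Big(\frac1{2\pi c}-\frac{81\varepsilon}\beta\Big)|f_\infty|^2 .
\end{aligned}
$$

For $\varepsilon=\beta/(324\pi c)$, the first term is positive and the coefficient of $|f_\infty|^2$ equals $\beta/(36\pi c)^2$. This is (1) with the stated $\kappa$. ∎
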